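# Convergence Rates for Monotone Complementarity Problems over Symmetric Cones: A Trichotomy in the Resolvent Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a symmetric cone in a Euclidean space $\mathcal E$, and $\mathcal M$ an unknown maximal monotone subset of $\mathcal E\times\mathcal E$ for which one center is given. We ask how many resolvents of $\mathcal M$, in metrics chosen by the method, are needed to find a feasible pair with complementarity gap at most $\epsilon$. Other computation is not counted. For fixed $C$, the worst-case answer is governed by the largest rank $m$ of an irreducible factor of $C$. It is bounded if $m=1$, and of order $\log(1/\epsilon)$ if $m\ge3$. If $m=2$, it is of order $\sqrt{\log(1/\epsilon)}$, up to a factor $(\log\log(1/\epsilon))^2$. In this model, therefore, every such problem over second-order cones can be solved superlinearly, without smoothness, strict complementarity or an error bound. Over $3\times3$ semidefinite matrices no method has this guarantee, even for convex minimization. Strict complementarity restores the square-root rate on every symmetric cone, and its exponent is optimal unless the cone is polyhedral.

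**Key words** Central Trajectory, Complementarity Problem, Symmetric Cone, Superlinear Convergence, Oracle Complexity

## 1 Introduction.

Shida, Shindoh and Kojima [16], building on Güler [6], proved that a strictly feasible complementarity problem given by a maximal monotone set has a central trajectory. Their theorem needs no smoothness. Neither does following the trajectory: linearizing only the centering condition gives linear convergence [18].

Much subsequent work asks when faster convergence is possible. For linear complementarity problems, a lack of strict complementarity defeats the usual methods [12], but the difficulty can be overcome [11]. The classical results for semidefinite problems assume linear data and strict complementarity [8, 9]. Those for nonlinear maps assume smoothness and regularity of the solution [19]. **We determine, for every symmetric cone and up to iterated logarithms, the best rate that resolvent steps can guarantee for arbitrary maximal monotone data.**

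Let $\mathcal E$ be a Euclidean Jordan algebra [4] of dimension $n$ and rank $\theta$, with identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Our standing assumptions are:

- $C$ is the cone of squares of $\mathcal E$, so that $C^*=C$; and
- $\mathcal M$ is a maximal monotone subset of $\mathcal E\times\mathcal E$ containing $\mathbf 1=(e,e)$.

The problem is

$$\textbf{GCP}:\quad\text{Find }(x,y)\in\mathcal M\cap(C\times C)\text{ with }\langle x,y\rangle=0.\tag{1}$$

Points of $\mathcal M\cap(C\times C)$ are *feasible*, and $\langle x,y\rangle$ is their *gap*. We write $\preceq$ for the orders defined by $C$ and by $C\times C$. A solution is *$\gamma$-strictly complementary* if $x+y\succeq\gamma e$. Put

$$H(\mu)=\{(x,\mu x^{-1}):x\in\operatorname{Int}C\}\quad(\mu>0),\qquad H(0)=\{(x,y)\in C\times C:\langle x,y\rangle=0\}.$$

By [16, Theorem 1.2], a maximal monotone set that meets $\operatorname{Int}(C\times C)$ meets each $H(\mu)$, $\mu>0$, in exactly one point, called a *center*. Any center can be scaled to $\mathbf 1$, so the second assumption says that one center is known.

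Let $m(C)$ be the largest rank of an irreducible factor of $C$. Orthants have $m(C)=1$, products of half-lines and second-order cones have $m(C)\le2$, and the cone of $k\times k$ semidefinite matrices has $m(C)=k$.

**Definition 1.1.** An affine subset of $\mathcal E\times\mathcal E$ is *antitone* if $\langle x-x',y-y'\rangle\le0$ for any two of its points. A *plane* is an $n$-dimensional affine subset for which this inequality is strict at distinct points. Equivalently, it is a set $\{(x,y):y+Ax=b\}$ with $A$ positive definite, not necessarily symmetric.

A *call* submits a plane and receives as *answer* its intersection point with $\mathcal M$. A *method* chooses calls adaptively and has no other access to $\mathcal M$. We write $\mathrm{gap}_N$ for the least gap among the feasible answers to its first $N$ calls, and put $\mathrm{gap}_N=\infty$ if there is none. ∎

The answer exists and is unique. This is a standard consequence of Minty's theorem [10]: the sum of a maximal monotone operator and a Lipschitz, strongly monotone map on $\mathcal E$ is onto. For affine $\mathcal M$, interior-point search directions are intersections of exactly this kind [17]. In general a call is a resolvent in a freely chosen metric, as in proximal Newton and splitting methods. A method that can name a point of $\mathcal M$ can make it an answer with one more call.

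Our results are the following, where $\operatorname{poly}$ denotes a universal polynomial bound.

**Theorem 1.2.** *Let $\ell=\ln(1/\epsilon)\ge2$. There are deterministic methods that achieve $\mathrm{gap}_N\le\epsilon$ with:*

(i) *$N=2^\theta$, if $m(C)=1$;*

(ii) *$N=\operatorname{poly}(\theta)\sqrt\ell\,(\ln\ell)^2$, if $m(C)\le2$;*

(iii) *$N=\operatorname{poly}(\theta)\,\ell$, for every $C$;*

(iv) *$N=\operatorname{poly}(n)\ln(2/\gamma)\sqrt\ell\,\ln\ell$, for every $C$, if $\gamma\in(0,1]$ is given and (1) has a $\gamma$-strictly complementary solution.*

**Theorem 1.3.** *There is an absolute constant $K$ with the following property. In each case below there is a random Lipschitz convex function $f$ on $\mathcal E$, with $\mathbf 1\in\mathcal M=\operatorname{graph}\partial f$, such that every method, possibly randomized, obeys the stated bound. The bound holds with probability at least $3/4$ for each $N\ge1$, and almost surely for all large $N$.*

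(i) *If $m(C)\ge3$, then $\mathrm{gap}_N>\exp(-KN)$.*

(ii) *If $m(C)\ge2$, then $\mathrm{gap}_N>\exp(-KN^2)$, although (1) has a $\frac18$-strictly complementary solution.*

*This remains true if each answer includes the germ of $f$ at its $x$-component, and if a call may instead request the germ of $f$ at any point.*

For fixed $C$, the worst-case number of calls is therefore as follows. Here $\tilde\Theta$ hides a factor of at most $(\ln\ell)^2$.

| | all problems | $\gamma$-strictly complementary, fixed $\gamma\le\frac18$ |
|---|---|---|
| $m(C)=1$ | $O(1)$ | $O(1)$ |
| $m(C)=2$ | $\tilde\Theta(\sqrt\ell)$ | $\tilde\Theta(\sqrt\ell)$ |
| $m(C)\ge3$ | $\Theta(\ell)$ | $\tilde\Theta(\sqrt\ell)$ |

Run Theorem 1.2 (ii) or (iv) successively with $\ell=2^j$ and $\gamma=2^{-j}$, stopping each run at its stated bound. This gives a single method with $\mathrm{gap}_N\le\exp(-\Omega(N^2/\ln^4N))$ for large $N$, whenever $m(C)\le2$ or a strictly complementary solution exists. Conversely, if $m(C)\ge3$, Theorem 1.3 and Fubini's theorem give for every method one fixed convex program on which it converges at best linearly.

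Assertion (i) of Theorem 1.2 is an enumeration, and (iii) is ordinary path following (compare [18]). We include them to complete the table. To our knowledge the other assertions are new. Earlier lower bounds concern other settings, such as methods confined near a central path [1] or derivative oracles for smooth operators [7].

Two limitations should be noted. The methods in (ii) and (iv) compute centerpoints of large finite sets, and we claim no bound on their arithmetic cost. The lower bounds necessarily use nonlinear data, since $n+1$ calls determine an affine $\mathcal M$.

The upper bounds use centers of translates of $\mathcal M$, as suggested in [16, Section 3]. A well-chosen translation permits a very long step, and a badly chosen one yields a cutting plane for the right choice. Learning the translation to $\sqrt\ell$ digits then buys steps of $\sqrt\ell$ digits each. The translations are related to modified barriers [14], and Lemma 2.2 is the block factorization that also underlies weighted centers [3]. Cutting at centerpoints is a known technique [2]. The lower bounds adapt the nested constructions of Nemirovsky and Yudin [13], but must hide the solution from entire planes.

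## 2 Proof of Theorem 1.2

For $p=(x,y)$ and $p'=(x',y')$ write

$$q(p)=\langle x,y\rangle,\qquad[p,p']=\langle x,y'\rangle+\langle x',y\rangle.$$

Two points of a monotone set satisfy $[p,p']\le q(p)+q(p')$.

Let $Q$ denote the quadratic representation. For $h=(x,y)\in H(\rho)$ with $\rho>0$, the *scaling at $h$* is the map $(u,v)\mapsto(Q(x^{-1/2})u,\,Q(y^{-1/2})v)$. It preserves the order, divides $q$ by $\rho$, and sends $H(\rho)$ to $H(1)$ and $h$ to $\mathbf 1$. After scaling, the inequalities $u\preceq(\operatorname{tr}u)e$ for $u\in C$ and $t+1/t\ge2$ give

$$p\preceq\rho^{-1}[p,h]\,h\quad(p\succeq0),\qquad\qquad[h,h']\ge2\theta\rho\quad(h'\in H(\rho)).\tag{2}$$

We call $p$ *$\eta$-close* to $h$ if $(1-\eta)h\preceq p\preceq(1+\eta)h$. Put $\beta=1/(4\theta)$. The first lemma is the usual Newton estimate.

**Lemma 2.1.** *Suppose that calls can be made to a maximal monotone set $\mathcal N$, some point of which is $\beta$-close to a known $h\in H(\rho)$. For $0<\eta\le1/4$, at most $\lceil\log_2\log_2(1/\eta)\rceil$ calls produce a point $h'\in H(\rho)$ and an answer that is $\eta$-close to $h'$.*

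Proof: Let $\|d\|_h$ be the sum of the norms of the two components of $d$ after scaling at $h$. These local norms are invariant under scalings. Initially some $p\in\mathcal N$ has $\|p-h\|_h\le2\sqrt\theta\beta\le1/2$.

Scale so that $h=\mathbf 1$, and write $p=(e+u_1,e+v_1)$. The plane $x+y=2e$ has an answer $p^+=(e+u,e-u)$. By monotonicity, $u$ lies in the ball whose diameter is the segment from $u_1$ to $-v_1$. Hence $\|u\|\le\|u_1\|+\|v_1\|$. For $h^+=(e+u,(e+u)^{-1})$ we obtain

$$\|p^+-h^+\|_{h^+}=\|u\circ u\|\le\|p-h\|_h^2 .$$

Iterate until this quantity is at most $\eta$. ∎

Fix an idempotent $c$, with Peirce decomposition $\mathcal E=\mathcal E_1\oplus\mathcal E_{1/2}\oplus\mathcal E_0$. The subscripts $1,\frac12,0$ will denote Peirce components. Let $d\ge\theta$ be the dimension of the subalgebra $\mathcal D=\mathcal E_1\oplus\mathcal E_0$, and put $\Omega=\mathcal D\cap\operatorname{Int}C$. The linear maps

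$$R(x,y)=x_1+y_0\in\mathcal D,\qquad Jg=(g_0,g_1)\quad(g\in\mathcal D)$$

preserve order and satisfy

$$[p,Jg]=\langle Rp,g\rangle,\qquad RJg=0,\qquad q(Jg)=0.\tag{3}$$

We use two facts from [4, Sections IV.2 and VI.3].

- For $r\in\Omega$, the maps $w\mapsto2w\circ r_1$ and $w\mapsto2w\circ r_0$ of $\mathcal E_{1/2}$ are diagonal in a common orthonormal basis. Their eigenvalues are eigenvalues of $r$.
- For $w\in\mathcal E_{1/2}$, the Frobenius transformation $\phi_c(w)$ is an automorphism of $C$ with inverse adjoint $\phi_{e-c}(-w)$. It fixes $\mathcal E_0$ pointwise and sends $a\in\mathcal E_1$ to $a+2w\circ a+2(e-c)\circ(w\circ(w\circ a))$, where the last term lies in $\mathcal E_0$.

For $r\in\Omega$ define $\pi(r,w)=(\phi_c(w)r_1,\ \phi_{e-c}(-w)r_0)$. Then $\pi(r,w)\succeq0$ and $R\pi(r,w)=r$.

**Lemma 2.2.** *For every $\rho>0$, $\;H(\rho)=\{\pi(r,w)+\rho Jr^{-1}:r\in\Omega,\ w\in\mathcal E_{1/2}\}$.*

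Proof: The points $(r_1,r_0)+\rho Jr^{-1}$ are exactly the points of $H(\rho)$ with $x\in\mathcal D$. The map $(\phi_c(w),\phi_{e-c}(-w))$ fixes $Jr^{-1}$. It preserves $H(\rho)$, because $(\phi x)^{-1}=\phi^{-*}x^{-1}$ for every automorphism $\phi$ of $C$. This gives one inclusion.

Conversely, given $x\in\operatorname{Int}C$, choose $w$ with $2w\circ x_1=x_{1/2}$. Then $x-\phi_c(w)x_1\in\mathcal E_0$, so $\phi_c(w)^{-1}x\in\mathcal D$. ∎

Next we regularize $\mathcal M$. Put

$$\mu=\frac\epsilon{3\theta},\qquad\kappa=\frac\mu{16\theta^2},\qquad\Sigma(x,y)=(x+\kappa y_1,\ y+\kappa x_0),\qquad\mathcal N=\Sigma\mathcal M,$$

and let $\mathcal I=\{r\in\mathcal D:\frac\mu{2\theta}e\preceq r\preceq2\theta e\}$. Replacing $\kappa$ by $-\kappa$ inverts $\Sigma$, and

$$q(\Sigma p)=q(p)+\kappa(\|y_1\|^2+\|x_0\|^2).\tag{4}$$

**Lemma 2.3.**

(1). *$\mathcal N$ is maximal monotone, and a call to any translate of $\mathcal N$ costs one call to $\mathcal M$. There is a center $p^*\in\mathcal N\cap H(\mu)$, and $r^*:=Rp^*$ lies in $\mathcal I$.*

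(2). *If $p\in\mathcal N$ is $\beta$-close to some $h\in H(\mu)$, then $\Sigma^{-1}p$ is feasible for (1) and has gap at most $\epsilon$.*

Proof: By (4), $\mathcal N$ is monotone and $\Sigma^{-1}$ maps planes to planes. Thus $\mathcal N$ meets every plane, which implies maximality, and calls can be simulated. Since $\Sigma\mathbf 1\succeq\mathbf 1$, the center exists by [16].

If $p\in\mathcal N$, $p\succeq0$ and $q(p)\le\epsilon$, then

$$[p,\mathbf 1]\le[p,\Sigma\mathbf 1]\le\epsilon+(1+\kappa)\theta\le2\theta,$$

so $p\preceq2\theta\mathbf 1$ by (2). For $p^*$, inversion also gives $p^*\succeq\frac\mu{2\theta}\mathbf 1$. This proves the first assertion.

In the second, $q(p)\le(1+\beta)^2\theta\mu\le\epsilon$. Hence $h\preceq2p\preceq4\theta\mathbf 1$, and inversion gives $p\succeq h/2\succeq\frac\mu{8\theta}\mathbf 1$. Also $p-\Sigma^{-1}p\preceq2\theta\kappa\mathbf 1=\frac\mu{8\theta}\mathbf 1$. So $\Sigma^{-1}p\succeq0$, and (4) bounds its gap. ∎

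We say that a method *succeeds* when it finds a point as in Lemma 2.3 (2). Fix

$$\omega=\exp(-\sqrt\ell),\qquad\eta=\omega^2/(56^2\theta^3),$$

so that $14\sqrt{\eta\theta}=\beta\omega$. With this $\eta$, one use of Lemma 2.1 costs $\operatorname{poly}(\theta)\ln\ell$ calls.

For $\sigma\ge\mu$ and $g\in\Omega$, a *station for $(\sigma,g)$* is a known pair $p\in\mathcal N$, $h\in H(\mu+\sigma)$ such that $p+\sigma Jg$ is $\eta$-close to $h$. It is an approximate center of $\mathcal N+\sigma Jg$. The *$\delta$-cell* of $z\in\Omega$ is $\{r\in\mathcal D:(1-\delta)z\preceq r\preceq(1+\delta)z\}$.

The next lemma gives the alternative between a cut and a long step.

**Lemma 2.4.** *Let $(p,h)$ be a station for $(\sigma,g)$. Put $r=Rh$ and $\Delta=\langle r,g\rangle+\langle r^{-1},g^{-1}\rangle-2\theta$.*

(1). *The point $z=r^*$ satisfies the linear inequality*

$$(1-\eta)\big(\langle r^{-1},z\rangle+\langle r,g\rangle\big)\le\langle g,z\rangle+(1+8\eta)\theta.\tag{5}$$

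(2). *If $\Delta\ge16\eta\theta$, no point of the $\eta$-cell of $g^{-1}$ satisfies (5).*

(3). *Let $\Delta<16\eta\theta$. If $\omega\sigma<\mu$, the method has succeeded. Otherwise one use of Lemma 2.1 gives a station for $(\omega\sigma,g)$.*

Proof: (1). By Lemma 2.2, $h-\sigma Jr^{-1}\in H(\mu)$. Put $p^\circ=p^*+\sigma Jg\succeq0$. From (2) and (3),

$$[h,p^\circ]\ge2\theta\mu+\sigma\langle r^{-1},r^*\rangle+\sigma\langle r,g\rangle .$$

Monotonicity of $\mathcal N+\sigma Jg$ gives

$$(1-\eta)[h,p^\circ]\le[p+\sigma Jg,\,p^\circ]\le(1+\eta)^2\theta(\mu+\sigma)+\theta\mu+\sigma\langle g,r^*\rangle .$$

Combine these, divide by $\sigma$, and use $\mu\le\sigma$.

(2). For $z$ in that cell, (5) implies $(1-\eta)^2(2\theta+\Delta)\le(2+9\eta)\theta$. Hence $(1-\eta)^2\Delta\le13\eta\theta$, and so $\Delta<16\eta\theta$.

(3). The eigenvalues $\lambda_i$ of $Q(r^{1/2})g$ satisfy $\sum_i(\lambda_i-1)^2/\lambda_i=\Delta<1/2$. Thus $\lambda_i<2$ and $|\lambda_i-1|\le6\sqrt{\eta\theta}$, that is,

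$$\pm(g-r^{-1})\preceq6\sqrt{\eta\theta}\;r^{-1}.$$

Write $h=\pi(r,w)+(\mu+\sigma)Jr^{-1}$. For $0\le\sigma'\le\sigma$ let $h'=\pi(r,w)+(\mu+\sigma')Jr^{-1}$, a point of $H(\mu+\sigma')$. Since $\pi(r,w)\succeq0$, we have $\sigma Jr^{-1}\preceq h\preceq\frac{2\sigma}{\mu+\sigma'}h'$. Moreover,

$$p+\sigma'Jg-h'=(p+\sigma Jg-h)-(\sigma-\sigma')J(g-r^{-1}).$$

Therefore

$$\pm(p+\sigma'Jg-h')\preceq7\sqrt{\eta\theta}\,h\preceq\beta\,\frac{\omega\sigma}{\mu+\sigma'}\,h'.$$

Take $\sigma'=0$ if $\omega\sigma<\mu$, and $\sigma'=\omega\sigma$ otherwise. In both cases $p+\sigma'Jg$ is $\beta$-close to $h'$. ∎

The method keeps the polyhedron $\mathcal P\subseteq\mathcal D$ defined by the inequalities (5) of all stations visited so far. Always $r^*\in\mathcal P$.

A *$\delta$-net* for a set is a finite $Z\subset\Omega$ whose $\delta$-cells cover the set. A maximal $\delta a$-separated subset of $\{r\in\mathcal D:ae\preceq r\preceq be\}$ is a $\delta$-net for it, and comparison of volumes gives

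$$|Z|\le\big(3b\sqrt\theta/(\delta a)\big)^d.\tag{6}$$

Call a point of $\Omega$ *alive* if its $\delta$-cell meets $\mathcal P$. Every nonempty finite set in $\mathcal D$ has a *centerpoint* in its convex hull: each closed half-space containing that point contains at least a fraction $1/(d+1)$ of the set [15].

**Lemma 2.5.** *Suppose that each round selects a centerpoint of the alive points of $Z$, and then shrinks $\mathcal P$ until the selected point is not alive. After at most $1+(d+1)\ln|Z|$ rounds, no point of $Z$ is alive.*

Proof: The alive points of $\Omega$ form a convex set. At the end of a round, the selected point therefore lies outside the convex hull of the surviving points of $Z$. Some closed half-space contains it and none of them. So each round removes at least a fraction $1/(d+1)$ of the alive points of $Z$. ∎

**Lemma 2.6.** *Let $\bar r\in\mathcal I$, and let $S$ be its $\frac12$-cell. Within $\operatorname{poly}(d)\sqrt\ell\ln\ell$ calls, a method can either succeed or make $\mathcal P$ disjoint from $S$.*

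Proof: Put $\mathcal G=\{g\in\mathcal D:\frac12\bar r^{-1}\preceq g\preceq2\bar r^{-1}\}$. This convex set contains the inverse of each point of $S$.

*Starting.* The set $\Lambda=\{\pi(\bar r,w)+Jv:w\in\mathcal E_{1/2},\ v\in\mathcal D\}$ is affine, since the terms of $\pi$ that are quadratic in $w$ lie in the range of $J$. Its directions are

$$s=(2w\circ\bar r_1,\,-2w\circ\bar r_0)+Jv.$$

By (4),

$$-q(\Sigma^{-1}s)=4\langle w\circ\bar r_1,w\circ\bar r_0\rangle+\kappa\|v\|^2\ge\Big(\frac\mu{2\theta}\Big)^2\|w\|^2+\kappa\|v\|^2 .$$

Thus $\Sigma^{-1}\Lambda$ is a plane, and on its directions $-q\ge\alpha\|\cdot\|^2$ with $\alpha=(\mu/\theta)^{O(1)}$. It contains $\bar p=(\bar r_1,\bar r_0)$. Its answer $\bar p+s'$ satisfies

$$0\le q(\bar p+s'-\mathbf 1)\le-\alpha\|s'\|^2+\|s'\|\,\|\bar p-\mathbf 1\|+\|\bar p-\mathbf 1\|^2,$$

so $\|s'\|\le(\theta/\mu)^{O(1)}$. One call therefore gives $p=\pi(\bar r,w)+Jv\in\mathcal N$ with $\|w\|,\|v\|\le(\theta/\mu)^{O(1)}$. Set

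$$\sigma=\max\{\mu,\ 4\theta\|\mu\bar r^{-1}-v\|\},\qquad g=\bar r^{-1}+(\mu\bar r^{-1}-v)/\sigma .$$

Then $g\in\mathcal G$, and $p+\sigma Jg=\pi(\bar r,w)+(\mu+\sigma)J\bar r^{-1}$ lies in $H(\mu+\sigma)$. We have a station with $\sigma\le(\theta/\mu)^{O(1)}$.

*Moving.* Consider any station with $g\in\mathcal G$, and put $r=Rh$. Every $z\in S$ has $\langle g,z\rangle\le3\theta$. If $\langle r,g\rangle>5\theta$, then (5) excludes $S$ and we stop. Otherwise (2) and (3) give $\sigma Jg\preceq5\theta h$.

For $g',g''\in\mathcal G$ we have $\pm(g'-g'')\preceq4g$. Adding $(g'-g'')/(160\theta^2)$ to $g$ therefore changes $p+\sigma Jg$ by a vector between $-\frac\beta2h$ and $\frac\beta2h$. As $\eta\le\beta/2$, Lemma 2.1 restores a station. So $160\theta^2$ uses of that lemma move $g$ to any prescribed point of $\mathcal G$ at the same $\sigma$, unless we stop on the way.

*Searching.* By (6) and the automorphism $Q(\bar r^{1/2})$, the set $S$ has an $\eta$-net $Z'\subseteq S$ with $|Z'|\le(9\sqrt\theta/\eta)^d$. While some point of $Z'$ is alive, with $\delta=\eta$, perform the following round.

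1. Select a centerpoint $z$ of the alive points of $Z'$, and move to $g=z^{-1}$.
2. Apply Lemma 2.4 (3) as long as $\Delta<16\eta\theta$.

Unless the method succeeds or stops, the round ends with $z$ not alive, by Lemma 2.4 (2). By Lemma 2.5, $\mathcal P$ misses $S$ after $\operatorname{poly}(d)\sqrt\ell$ rounds.

The parameter $\sigma$ never increases during these rounds. Each long step multiplies it by $\exp(-\sqrt\ell)$, and it stays at least $\mu$. So there are $\operatorname{poly}(\theta)\sqrt\ell$ long steps altogether. Each move and each long step costs $\operatorname{poly}(\theta)\ln\ell$ calls. ∎

**The Proof of Theorem 1.2.**

(i) Here $C=\mathbb R^\theta_+$. Put $\delta=\epsilon/(3\theta)$. In each coordinate pair take the broken line formed by the points $(\delta+t,\delta-\delta^2t)$ and $(\delta-\delta^2t,\delta+t)$, $t\ge0$. The product of these lines is the graph of the negative of a Lipschitz, strongly monotone map, so it meets $\mathcal M$. It is contained in $2^\theta$ planes, and we call all of them.

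On each line $(x_i-1)(y_i-1)\le1-t_i/2$. Monotonicity against $\mathbf 1$ gives $\sum t_i\le2\theta$ at the intersection point. That point is therefore feasible, with gap at most $3\theta\delta=\epsilon$.

(iii) A point that is $\frac\beta3$-close to $h\in H(\rho)$ is $\beta$-close to $(1-\frac\beta3)h\in H((1-\frac\beta3)^2\rho)$. Start at $\mathbf 1$, and alternate this reduction with Lemma 2.1 at accuracy $\beta/3$. Stop when $\rho\le\epsilon/(2\theta)$.

(ii) We first make an observation valid for any $c$. Suppose that we know a finite $Z\subseteq\mathcal I$ whose $\frac12$-cells cover $r^*$. Run the rounds of Lemma 2.5 with $\delta=\frac12$, applying Lemma 2.6 to each selected point. Some point of $Z$ always stays alive. Hence the method succeeds within

$$\operatorname{poly}(d)\,(1+\ln|Z|)\sqrt\ell\ln\ell\tag{7}$$

calls.

Now let $m(C)\le2$, and let $c$ be the sum of one primitive idempotent from each irreducible factor. Then $\mathcal D$ is $\mathbb R^\theta$ with its usual order. The points of $\mathcal I$ whose coordinates have the form $2\theta\cdot2^{-j}$ form a $\frac12$-net $Z$ for $\mathcal I$, with $\ln|Z|\le\operatorname{poly}(\theta)\ln\ell$. Apply (7).

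(iv) Let $\hat p=(\hat x,\hat y)$ be a $\gamma$-strictly complementary solution. As in (iii), use $\operatorname{poly}(\theta)\ln(2/\gamma)$ calls to find $p\in\mathcal M$ that is $\beta$-close to some $h=(x,y)\in H(\rho)$ with $\sqrt\rho\le\gamma/(6\theta)$. Then

$$[\hat p,h]\le\tfrac43[\hat p,p]\le\tfrac43q(p)\le3\theta\rho .$$

Let $c$ be the spectral idempotent of $x$ for the eigenvalues that are at least $\sqrt\rho$. Then $x\succeq\sqrt\rho\,c$ and $y\succeq\sqrt\rho\,(e-c)$, so $\operatorname{tr}(\hat y_1+\hat x_0)\le\gamma/2$. Consequently

$$R\hat p=(\hat x+\hat y)_1+(\hat x+\hat y)_0-(\hat y_1+\hat x_0)\succeq\tfrac\gamma2e .$$

By (4), $q(\Sigma\hat p)\le\kappa$. Hence $[\hat p,p^*]\le[\Sigma\hat p,p^*]\le2\theta\mu$, and (2) gives $\hat p\preceq2\theta p^*$. Thus $r^*\succeq\frac\gamma{4\theta}e$. By (6), the points of $\mathcal I$ with this property have a $\frac12$-net $Z\subseteq\mathcal I$ with $\ln|Z|=O(d\ln(2\theta/\gamma))$. Apply (7), noting that $d\le n$. ∎

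## 3 Proof of Theorem 1.3

We identify a subdifferential with its graph. A *chart* with *origin* $(\bar x,\bar y)\in H(0)$ and *weight* $\nu>0$ is a map

$$\Phi(u,v)=(\bar x+Au,\ \bar y+\nu A^{-*}v),$$

where $A$ is an invertible linear map of $\mathcal E$. It multiplies the value of $q$ on differences by $\nu$. Its *disc* and its *core* are, respectively,

$$\{\Phi(u,u):\|u\|\le1\}\qquad\text{and}\qquad\{\Phi(u,v):\|u\|,\|v\|\le\tfrac14\}.$$

**Lemma 3.1.** *Let $\Phi_0,\Phi_1,\dots$ be charts with weights $\nu_k$, each having its disc in the core of the preceding one. There are Lipschitz convex functions $f$ and $f_k$, where $f_k$ depends only on $\Phi_0,\dots,\Phi_k$, with the following properties in the coordinates of $\Phi_k$.*

(1). *$\partial f_k$ contains the disc of $\Phi_k$ and agrees with it over $\|u\|<1$.*

(2). *$f=f_k$ where $\|u\|>9/10$.*

(3). *Every $p=\Phi_k(u,v)\in\partial f$ with $p\succeq0$ and $\|u\|\ge1$ has $q(p)\ge\nu_k/2$.*

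Proof: Let $\psi(u)=\frac12\|u\|^2$ for $\|u\|\le1$, and $\psi(u)=\|u\|-\frac12$ otherwise. Define

$$g_k(x)=b_k+\langle\bar y_k,x-\bar x_k\rangle+\nu_k\psi\big(A_k^{-1}(x-\bar x_k)\big).$$

The graph of $\nabla g_k$ contains the disc of $\Phi_k$, and all values of $\nabla g_k$ occur on that disc.

Take $b_0=0$ and choose the other constants recursively. In the coordinates of $\Phi_k$, subtract the first two terms of $g_k$ and divide by $\nu_k$. This turns $g_k$ into $\psi$, and $g_{k+1}$ into a $\frac14$-Lipschitz function. Choose $b_{k+1}$ so that the latter equals $1/8$ at $u=0$. Then

$$g_{k+1}>g_k\ \text{ for }\|u\|\le\tfrac14,\qquad g_{k+1}<g_k\ \text{ for }\|u\|\ge\tfrac9{10}.$$

The unit $u$-ball of each chart lies in the $u$-ball of radius $1/4$ of its predecessor. Hence $g_k>g_{k-1}>\dots>g_0$ on the unit ball of $\Phi_k$, and $g_k>g_{k+1}>\cdots$ outside its ball of radius $9/10$.

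Thus $f_k=\max_{j\le k}g_j$ and $f=\sup_jg_j$ have the first two properties. The function $f$ is convex and equals $g_0$ outside a bounded set, so it is finite and Lipschitz.

For the third property, note that $p\in\partial f_k$. Monotonicity against $\Phi_k(z,z)$ with $z=u/(2\|u\|)$ gives $\langle u,v\rangle\ge\langle u,z\rangle\ge1/2$. Let $\bar p\in H(0)$ be the origin of $\Phi_k$. Then $q(p)=q(p-\bar p)+[p,\bar p]\ge\nu_k/2$. ∎

**Lemma 3.2.** *Consider an infinite rooted tree of charts in which every node has at most five children, and the nodes at depth $k$ have weight $\nu_k$, decreasing in $k$. Assume that:*

(a) *the disc of the root lies in $\{(x,y):\|x\|,\|y\|\le2\sqrt\theta\}$;*

(b) *the disc of each child lies in the core of its parent;*

(c) *no antitone affine set meets the discs of all children of a node.*

*Then there is a random Lipschitz convex $f$ with $\mathbf 1\in\partial f$ such that every method allowed in Theorem 1.3 has $\mathrm{gap}_N\ge\nu_{20N}/128$. This holds with probability at least $3/4$ for each $N\ge1$, and almost surely for all large $N$.*

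Proof: Multiply every chart by $1/8$, which divides the weights by $64$. Choose a branch by taking a uniformly random child at each step. Precede the branch by the chart $(u,v)\mapsto\sqrt\theta(u,v)$, whose core contains the disc of the root by (a). Let $f$ be given by Lemma 3.1. Since $\mathbf 1$ lies on the rim of the added disc, $\mathbf 1\in\partial f$. Below we index $f_k$ by depth in the tree.

Fix the random choices of the method. Associate with its $j$th call an antitone affine set $\mathcal L_j$. This is the submitted plane, or $\{x\}\times\mathcal E$ if the germ at $x$ is requested. Put $k_0=0$. Let $k_j$ be the least $k>k_{j-1}$ such that $\mathcal L_j$ misses the disc at depth $k$ of the branch.

If $\mathcal L_j$ is a plane, its intersection with $\partial f_{k_j}$ has $\|u\|\ge1$ in the chart at depth $k_j$. There $f$ and $f_{k_j}$ agree locally, so this point is the true answer. A request for a germ is likewise answered by $f_{k_j}$. By induction, the branch down to depth $k_j$ determines the first $j$ answers and hence $\mathcal L_{j+1}$.

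By (c), each further random child has its disc disjoint from $\mathcal L_{j+1}$ with conditional probability at least $1/5$. So $k_N$ is stochastically dominated by a sum of $N$ independent geometric variables of mean $5$. Markov's inequality gives $k_N\le20N$ with probability at least $3/4$. The failure probability also decays exponentially in $N$, so the Borel–Cantelli lemma gives the almost sure statement. Lemma 3.1 (3) now bounds the gap of every feasible answer. ∎

**The Proof of Theorem 1.3.**

By the classification of Euclidean Jordan algebras [4, Chapter V], $\mathcal E$ contains the real symmetric $3\times3$ matrices as a subalgebra $V$ if $m(C)\ge3$, and the $2\times2$ ones if $m(C)\ge2$. The inner product restricts to the usual one on $V$.

Write $E_{ij}$ for matrix units and $I$ for the identity of $V$. For an invertible matrix $G$, let $T_G$ act on $V\times V$ by

$$(X,Y)\mapsto(GXG^T,\ G^{-T}YG^{-1}),$$

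and as the identity on $V^\perp\times V^\perp$. Below, $\tau=1/20$, and $\lambda\in(0,\frac12]$ is a sufficiently small absolute constant.

(i) For $0<s\le1$, let $A_s$ multiply $V^\perp$ by $s^2$ and the $(i,j)$ entry of a matrix by $s^{a_{ij}}$, where

$$(a_{ij})=\begin{pmatrix}1&1&2\\1&2&3\\2&3&3\end{pmatrix}.$$

A node $(G,s)$ carries the chart

$$\Phi(u,v)=T_G\big(E_{11}+A_su,\ E_{33}+s^4A_s^{-1}v\big),$$

which has weight $s^4$ and origin in $H(0)$. The root is $(I,1)$, and it satisfies (a). The five children of $(G,s)$ are $(GB,\lambda s)$ with

$$B\in\{I,\ \ I\pm\tau sE_{21},\ \ I\pm\tau sE_{32}\}.$$

In the coordinates of the parent, their origins are

$$0,\qquad\big(\pm\tau(E_{12}+E_{21})+\tau^2E_{22},\ 0\big),\qquad\big(0,\ \mp\tau(E_{23}+E_{32})+\tau^2E_{22}\big).\tag{8}$$

We claim that in these coordinates each child's disc lies within $O(\lambda)$ of its origin, uniformly in $G$ and $s$. Congruence by $B$ or $B^{-1}$ adds to entry $(i,j)$ multiples of the entries $(k,l)$ with $k+l<i+j$, with coefficients $O(s^{i+j-k-l})$. For such pairs, $a_{ij}-a_{kl}\le i+j-k-l$. So these congruences stay bounded after conjugation by $A_s$, and so do their adjoints. The remaining factors $A_\lambda$ and $\lambda^4A_\lambda^{-1}$ have norm at most $\lambda$. The claim follows, and with it (b).

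The sum of the four nonzero points in (8) is $2\tau^2(E_{22},E_{22})$. Suppose that an affine set meets all five discs, and choose one of its points in each. The sum of the last four points, minus four times the first, is a direction of the set. In the parent's coordinates, $q$ takes on this direction the value $4\tau^4+O(\lambda)>0$. So the set is not antitone, which proves (c).

Here $\nu_k=\lambda^{4k}$, and Lemma 3.2 gives assertion (i).

(ii) A node is now a tuple $(a,b,t,\delta,s)$. Let $A$ multiply entry $(1,1)$ by $\delta$, entry $(2,2)$ by $s^2/\delta$, and both the off-diagonal entries and $V^\perp$ by $s$. The chart is

$$\Phi(u,v)=T_{I+tE_{21}}\big(aE_{11}+e-I+Au,\ \ bE_{22}+s^2A^{-1}v\big),$$

with weight $s^2$ and origin in $H(0)$. The root is $(1,1,0,1,1)$, and it satisfies (a). All four children have $\delta'=\lambda\delta$ and $s'=\lambda\delta^2s$. Their first three parameters are

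$$(a,b,t),\quad(a+\tau\delta,\,b,\,t),\quad(a,\,b,\,t+\tau s),\quad(a,\,b+\tau\delta,\,t+\tau s).$$

At depth $k$ we have $\delta=\lambda^k$, $s=\lambda^{k^2}$, $1\le a,b\le1+2\tau$ and $0\le t\le2\tau$.

For $\xi\in\{0,\tau\}$ put

$$U_\xi=\begin{pmatrix}1&\xi\delta\\ \xi\delta&\xi^2\delta^2\end{pmatrix},\qquad W_\xi=\begin{pmatrix}\xi^2\delta^2&-\xi\delta\\-\xi\delta&1\end{pmatrix},$$

so that $\langle U_\xi,W_{\xi'}\rangle=(\xi-\xi')^2\delta^2$. In the coordinates of the parent, the origins of the children are

$$o_1=0,\qquad o_2=(\tau U_0,0),\qquad o_3=\delta^{-1}\big(a(U_\tau-U_0),\ b(W_\tau-W_0)\big),\qquad o_4=o_3+(0,\tau W_\tau).$$

All their components have norm less than $1/5$.

In the same coordinates, the linear part of a child's chart first multiplies $u_{11}$ and $v_{22}$ by $\lambda$, and all other components by at most $\lambda\delta^2$. It then applies $T_{I+\xi\delta E_{21}}$, with $\xi=0$ for the first two children and $\xi=\tau$ for the others. So a point of the $j$th disc has the form

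$$p_j=o_j+(\alpha_jU_\xi,\ \alpha_j'W_\xi)+O(\lambda\delta^2),\qquad|\alpha_j|,|\alpha_j'|\le\lambda .$$

This gives (b). It also gives

$$p_2-p_1+p_4-p_3=\big((\tau+O(\lambda))U_0+O(\lambda)U_\tau,\ \ O(\lambda)W_0+(\tau+O(\lambda))W_\tau\big)+O(\lambda\delta^2).$$

The value of $q$ on this vector is $(\tau^4+O(\lambda))\delta^2>0$, which proves (c). Lemma 3.2 applies with $\nu_k=\lambda^{2k^2}$.

It remains to check strict complementarity. Along any branch the discs shrink to a point $(x,y)\in H(0)$ with

$$x=a\binom1t\binom1t^{T}+e-I,\qquad y=b\binom{-t}1\binom{-t}1^{T},\qquad a,b\ge1 .$$

Hence $x+y\succeq e$. After the multiplication by $1/8$, the rim of every disc of the branch lies in $\partial f$, by Lemma 3.1. Since $\partial f$ is closed, $(x,y)/8$ is a $\frac18$-strictly complementary solution. ∎

## 4 Concluding Remarks.

Both proofs change character between rank two and rank three. In rank two, the vector $r^*$ that determines a good translation has only scalar components, and their orders of magnitude can be searched cheaply. In rank three, complementary matrices $X$ and $Y$ of rank one can both bend into their common null space. This produces the direction $(E_{22},E_{22})$ obtained from (8) at every scale, and no plane contains that direction. The same threshold appears in Fawzi's theorem [5] that the $3\times3$ semidefinite cone has no second-order cone representation.

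Three questions remain open here.

- Can the factors $\ln\ell$ in Theorem 1.2 (ii) and (iv) be removed, and can these methods be given polynomial arithmetic cost?
- The functions of Section 3 are nonsmooth. Which smoothness assumption, if any, restores superlinear convergence in rank three without strict complementarity?
- Lemma 3.1 applies to any cone. Which rates occur for nonsymmetric cones, such as the exponential cone?
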